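# Quantum Symmetric Private Information Retrieval against a Dishonest User with Collusion of All But One of Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum symmetric private information retrieval (QSPIR), a user obtains one of $f$ classical files from $n$ entangled servers, hides which file it is, and learns nothing about the others. If any $n-1$ servers may collude and the user is honest, the capacity is $2/n$, twice the classical value. We study one-round protocols for $f\ge3$ files that remain secure when the user sends arbitrary classical queries. The capacity then falls to $2/(3n)$ for classical protocols and to $4/(3n)$ for stabilizer protocols. We show that general quantum protocols exceed this factor of two. For every $n\ge2$, the capacity is at least $4f/((3f-1)n)$, with vanishing error and leakage. A second construction has zero error, perfect secrecy, and rate $(2/n)(1-O(1/\log n))$ uniformly in $f$. Hence the ratio of the quantum to the classical capacity tends to $3$ as $n\to\infty$. If the user also shares prior entanglement with the servers, the capacity is exactly $2/n$ for every $n$. Without that resource, the exact capacity for fixed $n$ remains open.

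## I. Introduction

Private information retrieval (PIR) [1] hides a user's choice of file from the servers that store the files. Symmetric PIR (SPIR) [2] also hides the remaining files from the user. Its capacity, the best ratio of file size to download size, was determined in [3], and it is $1/n$ when any $n-1$ of $n$ servers may collude [4]. Song and Hayashi [5], [6] let the servers share entanglement and answer with quantum systems. For $n-1$ colluding servers, the paper [6] obtained the capacity $2/n$ for even $n$, and [7] extended it to all $n$ and all collusion thresholds. These protocols and their extensions [8], [9] are stabilizer protocols, whose gain comes from superdense coding.

These capacities assume honestly generated queries. In the protocol of [6], the user sends subsets $Q_1,\dots,Q_n$ of the file indices and receives $\sum_{k\in S}W_k$, where $S$ is their symmetric difference. An honest user makes $S$ a singleton. A dishonest user can choose any $S$, and no $n-1$ servers can notice. He can thus learn, for example, whether two files are equal. The original definition of SPIR [2] forbids this: the answers to *every* tuple of queries must depend on at most one file.

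In this paper, we ask how much of the rate $2/n$ survives under that definition. Classical and stabilizer protocols both lose exactly one third of their rate. Our main result is that general quantum protocols recover part of this loss for every $n$, and all of it as $n\to\infty$. If the user shares prior entanglement with the servers, they recover all of it for every $n$.

**Table I.** Capacities with $n-1$ colluding servers and $f\ge3$ files.

| Protocols | Honest user | Dishonest user (this paper) |
|---|---|---|
| Classical | $1/n$ [4] | $2/(3n)$ |
| Stabilizer | $2/n$ [6], [7] | $4/(3n)$ |
| Quantum | $2/n$ [6], [7] | more than $4/(3n)$; equal to $(2/n)(1-O(1/\log n))$ |
| Quantum, user entangled with servers | $2/n$ | $2/n$ |

The main tool is a test in which the servers hold additive shares of an element $x\in\mathbb F_4$. The test gives them shares of an $s$-bit key, which the user learns if $x\ne0$ and which is perfectly hidden if $x=0$. Each server contributes only two extra bits, however large $s$ is. The user also needs one quantum system that is independent of the queries and files. A single server can send it, so its cost is amortized over the $n$ servers. Unlike the protocol of [6], our protocols use multipartite entanglement.

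Several earlier works are close to ours. The paper [5] shows that a malicious user who obtains the target file learns nothing more, which does not exclude learning a sum of files instead. Kerenidis and de Wolf [10] handle dishonest users by returning to the classical protocols of [2], which rest on conditional disclosure of secrets (CDS). Classical CDS rates for long secrets are studied in [11], [12], and the communication complexity of quantum CDS in [13], [14]. Wang and Ulukus [15] proved that three file lengths must be downloaded for two servers, three files, and one particular query structure. Our classical bound, which serves here as the baseline, extends their comparison of four answers. Yao and Jafar [16] proved that entanglement at most doubles the capacity of distributed summation, and noted that some promise problems allow larger gains.

Our first construction uses the principle of the quantum eraser [17]. The second uses the small-angle violation of entropic Bell inequalities due to Braunstein and Caves [18], with phases added on a GHZ state as in [19]. Both extract masks with maximum distance separable codes, as in [20].

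Section II states the problem and the results. Section III prepares three subroutines. Sections IV and V construct the protocols, and Section VI proves the converse bounds.

*Terms and Notations:* Logarithms are binary, $[f]=\{1,\dots,f\}$, and $\oplus$ is the symmetric difference. We write $e_k$ for the $k$-th unit vector and $\mathbf 1$ for the all-one vector. We identify $\mathbb F_{2^s}$ with $\mathbb F_2^s$ as an additive group, and $u\cdot j$ is the binary inner product. An $a\times b$ Vandermonde matrix has $a\le b$ and columns $(1,\tau,\dots,\tau^{a-1})^\top$ for distinct $\tau$. Any $a$ of its columns are linearly independent.

## II. Problem Statement and Main Results

### A. Description of QSPIR Protocol

We use the model of [6], with $n\ge2$ and $f\ge3$ throughout. Each server stores the independent uniform $L$-bit files $W=(W_1,\dots,W_f)$, and the servers share a state $\rho_{\rm prev}$ independent of $W$.

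The user draws a uniform index $K\in[f]$ and a query tuple $Q\in\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_n$, independently of $W$. Server $t$ receives $Q_t$, applies a channel depending on $(Q_t,W)$, and returns a system $\mathcal A_t$ of fixed dimension $d_t$. The user decodes with a measurement depending on $(K,Q)$. The rate is
$$R=\frac{L}{\sum_t\log d_t}.$$

In an *assisted* protocol, the user holds a part $\mathcal B$ of $\rho_{\rm prev}$ from the start, and $\mathcal B$ is not counted as download. The protocols of [6] are *unassisted*: $\mathcal B$ is trivial. In either case, let $\mathcal A=\mathcal B\otimes\mathcal A_1\otimes\dots\otimes\mathcal A_n$. Its state $\rho^{W,q}$ is defined for every $q\in\mathcal Q$, including tuples that an honest user never sends.

We compare general protocols with two subclasses.

- In a *classical* protocol, $\rho_{\rm prev}$ and all answers are classical.
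- In a *stabilizer* protocol, the systems are qudits of a prime dimension $p$, and $\rho_{\rm prev}$ is the completely mixed state on a stabilizer code [21]. Server $t$ applies a Weyl operator depending arbitrarily on $Q_t$, $W$, and shared randomness. It then applies a Clifford unitary depending only on $Q_t$, sends some qudits, and discards the rest.

By deferring measurements, the second class includes teleportation and two-sum transmission, and hence the protocol of [6].

### B. Security Measures and Capacity

Let $\alpha$ be the average error probability for an honest user. We always require *perfect user secrecy*: any $n-1$ of the queries are jointly independent of $K$.

For server secrecy, a protocol specifies a map $\kappa:\mathcal Q\to[f]$ such that $\kappa(Q)=K$ for honest queries. Writing $W_k^c$ for all files other than $W_k$, define
$$\beta=\max_{q\in\mathcal Q} I\big(W^c_{\kappa(q)};\mathcal A\,\big|\,W_{\kappa(q)}\big)_{\rho^{W,q}}. \tag{1}$$
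Thus $\beta=0$ means that, for every $q$, the state $\rho^{W,q}$ depends only on the file $W_{\kappa(q)}$. As in [2], the user does not collude with a server.

The capacity $C$ is the supremum of $\liminf R$ over sequences of unassisted protocols with $L\to\infty$, $\alpha\to0$, $\beta\to0$, and $\log|\mathcal Q|=o(\sum_t\log d_t)$. We define $C_{\rm cl}$ and $C_{\rm stab}$ in the same way for the two subclasses. A superscript ${\rm A}$ denotes the assisted versions.

### C. Main Results

**Theorem II.1.** For every integer $s\ge1$, there are assisted protocols with arbitrarily large files, $nf$-bit upload, $\alpha=\beta=0$, and rate
$$\frac2n\Big(1+\frac9s\Big)^{-1}.$$
There are also unassisted protocols with the same properties and rate
$$\frac2n\Big(1+\frac9s+\frac{9(s+2^s\log3)}{sn}\Big)^{-1}. \tag{2}$$

**Theorem II.2.** For every $R_0<4f/((3f-1)n)$, there is a sequence of unassisted protocols with $L\to\infty$, bounded upload, $\alpha\to0$, $\beta\to0$, and rate at least $R_0$.

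**Theorem II.3 (Capacities against a dishonest user).** For all $n\ge2$ and $f\ge3$,
$$C_{\rm cl}=C^{\rm A}_{\rm cl}=\frac{2}{3n},\qquad C_{\rm stab}=C^{\rm A}_{\rm stab}=\frac4{3n},\qquad C^{\rm A}=\frac2n, \tag{3}$$
and
$$\frac2n\max\Big\{\frac{2f}{3f-1},\ \Big(1+\frac{28}{\lfloor\log n\rfloor}\Big)^{-1}\Big\}\le C\le\frac2n. \tag{4}$$

The value of $C^{\rm A}$ is approached by letting $s\to\infty$ in Theorem II.1. The first lower bound in (4) is Theorem II.2. The second follows from (2) with $s=\lfloor\log n\rfloor$, since then $s+2^s\log3\le(\frac12+\log3)n$. Section IV-A attains the other rates in (3), and Section VI proves all upper bounds.

**Corollary II.1.** For all $n\ge2$ and $f\ge3$, we have $C>C_{\rm stab}=2C_{\rm cl}$ and $C^{\rm A}=3C^{\rm A}_{\rm cl}$. Moreover, $C/C_{\rm cl}\to3$ as $n\to\infty$, uniformly in $f$.

The convergence in (2) is slow. For moderate $n$ and small $f$, Theorem II.2 gives the better rate, for example $3/(2n)$ when $f=3$.

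## III. Preliminaries for Protocol Construction

### A. Sum Transmission

The following extension of the two-sum transmission protocol of [6] is a special case of the construction in [7]. We include its proof.

**Lemma III.1.** Suppose that server $t$ holds $h_t\in\mathbb F_2^\nu$, where $4\mid\nu$. There is a stabilizer protocol in which each server sends $\nu/2$ qubits, and the received state depends only on $\sum_th_t$ and determines it.

*Proof.* It suffices to treat $h_t=(a_t,b_t)\in\mathbb F_4^2$. Choose nonzero $c_t\in\mathbb F_4$ with $\sum_tc_t=0$, using pairs of equal elements and, for odd $n$, one triple of distinct elements. Let $\chi(a)=(-1)^{\operatorname{tr}a}$. For $y\in\mathbb F_4^n$ and $a,b\in\mathbb F_4$, define
$$|y;b\rangle=\frac12\sum_{\mu\in\mathbb F_4}\chi(b\mu)|y+\mu\mathbf 1\rangle,\qquad \mathcal S_{a,b}=\operatorname{span}\Big\{|y;b\rangle:\sum_tc_ty_t=a\Big\}.$$
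The sixteen spaces $\mathcal S_{a,b}$ are orthogonal and have dimension $4^{n-2}$.

The servers share the completely mixed state on the stabilizer code $\mathcal S_{0,0}$. Server $t$ applies $|y_t\rangle\mapsto\chi(b_ty_t)|y_t+a_t/c_t\rangle$ and sends its two qubits. These operations map $\mathcal S_{0,0}$ onto $\mathcal S_{a,b}$ with $a=\sum_ta_t$ and $b=\sum_tb_t$. The user therefore receives the completely mixed state on $\mathcal S_{a,b}$. ∎

Below we identify the received state with the sum.

### B. Nonzero Test

Fix $s\ge1$ and let $J=\mathbb F_2^s$. A *table* is an element $T=(T_j)_{j\in J}$ of $\mathbb F_4^J$. Let $\mathcal T$ be the set of tables with no zero entry. For $j\in J$ and $x\in\mathbb F_4$, let $T^{j,x}$ be the table obtained from $T$ by multiplying its $j$-th entry by $x$.

Server $t$ has a register $\mathcal E_t$ that holds a table. On $\mathcal E=\bigotimes_t\mathcal E_t$, let $|\mathrm{sh}(T)\rangle$ be the normalized uniform superposition of all $n$-tuples of tables with sum $T$. These vectors are orthonormal. Adding a table $\Delta$ to any one register maps $|\mathrm{sh}(T)\rangle$ to $|\mathrm{sh}(T+\Delta)\rangle$.

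**Protocol III.1.** Server $t$ has an input $x_t\in\mathbb F_4$, the register $\mathcal E_t$, and a register $\mathcal C_t$ of $s+2$ qubits. The user holds $\mathcal B$. The initial state is
$$\frac1{\sqrt{|J||\mathcal T|}}\sum_{j\in J}\sum_{T\in\mathcal T}|j,T\rangle_{\mathcal B}\otimes\bigotimes_{t=1}^n|j,T_j\rangle_{\mathcal C_t}\otimes|\mathrm{sh}(T^{j,0})\rangle_{\mathcal E}. \tag{5}$$

*Step 1.* Controlled on the content $(j,\tau)$ of $\mathcal C_t$, server $t$ adds $x_t\tau$ to the $j$-th entry of $\mathcal E_t$.

*Step 2.* Server $t$ measures every qubit of $\mathcal C_t$ in the Hadamard basis, obtains $(u_t,v_t)\in\mathbb F_2^s\times\mathbb F_2^2$, and discards $\mathcal E_t$.

Put $x=\sum_tx_t$, $u=\sum_tu_t$, and $v=\sum_tv_t$. We call $u$ the *key*.

**Lemma III.2.**

1. If $x\ne0$, a measurement on $\mathcal B$ depending only on $(x,v)$ outputs $u$ with certainty.
2. If $x=0$, the key $u$ is uniform and independent of $(v,\mathcal B)$.

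*Proof.* Step 1 replaces $|\mathrm{sh}(T^{j,0})\rangle$ in (5) by $|\mathrm{sh}(T^{j,x})\rangle$. Projecting onto given outcomes $(u_t,v_t)_t$ leaves on $\mathcal B\otimes\mathcal E$ the vector $2^{-n(s+2)/2}|\psi_{u,v}\rangle$, where
$$|\psi_{u,v}\rangle=\frac1{\sqrt{|J||\mathcal T|}}\sum_{j,T}(-1)^{u\cdot j+v\cdot T_j}|j,T\rangle\otimes|\mathrm{sh}(T^{j,x})\rangle. \tag{6}$$
This is a unit vector, so the outcomes are independent and uniform.

Suppose $x\ne0$. For each $j$, the map $T\mapsto T^{j,x}$ permutes $\mathcal T$. Hence
$$|j,T\rangle\mapsto(-1)^{v\cdot T_j}|j,T^{j,x}\rangle$$
is a unitary on $\mathcal B$. It turns (6) into the product
$$\Big(\frac1{\sqrt{|J|}}\sum_j(-1)^{u\cdot j}|j\rangle\Big)\otimes\Big(\frac1{\sqrt{|\mathcal T|}}\sum_{T'\in\mathcal T}|T'\rangle\otimes|\mathrm{sh}(T')\rangle\Big).$$
Measuring the first factor in the Hadamard basis gives $u$.

Suppose $x=0$. The table $T^{j,0}$ has exactly one zero entry, at position $j$. Thus the vectors on $\mathcal E$ belonging to different $j$ are orthogonal, and the reduced state of (6) on $\mathcal B$ is block diagonal in $j$. The phase $(-1)^{u\cdot j}$ cancels within each block, so this state does not depend on $u$. Since $(u,v)$ is uniform, the second claim follows. ∎

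In words, the discarded registers record the table $T^{j,x}$. For $x\ne0$, the modified entry looks like all the others, and coherence between the values of $j$ can be restored. For $x=0$, the entry marks $j$, and the coherence is lost.

### C. Rotation Test

The next test needs no system at the user. Let $s$ be even and $b(j)=(-1)^{j_1j_2+\dots+j_{s-1}j_s}$. Summing over each pair of coordinates shows that
$$\hat b(u):=2^{-s}\sum_jb(j)(-1)^{u\cdot j}=\pm2^{-s/2}.$$

**Protocol III.2.** The servers share $2^{-s/2}\sum_{j\in\mathbb F_2^s}|j\rangle^{\otimes n}$. Server $t$ has an angle $\theta_t$. It applies $|j\rangle\mapsto e^{i\theta_tb(j)}|j\rangle$ and measures in the Hadamard basis, obtaining $u_t$.

**Lemma III.3.** Let $\theta=\sum_t\theta_t$. The law of $u=\sum_tu_t$ is the mixture of the point mass at $0$, with weight $\cos^2\theta$, and the uniform distribution, with weight $\sin^2\theta$.

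*Proof.* Since $e^{i\theta b(j)}=\cos\theta+ib(j)\sin\theta$, the amplitude of $(u_1,\dots,u_n)$ is
$$2^{-(n-1)s/2}\big(\delta_{u,0}\cos\theta+i\,\hat b(u)\sin\theta\big).$$
There are $2^{(n-1)s}$ tuples with sum $u$, and $\hat b(u)$ is real. So $u$ has probability $\delta_{u,0}\cos^2\theta+2^{-s}\sin^2\theta$. ∎

## IV. Protocols with Zero Error and Perfect Secrecy

### A. Classical and Stabilizer Protocols

Let $\mathbb G=\mathbb F_{2^{4\ell}}$ with $|\mathbb G|\ge f$, let $W_k\in\mathbb G^2$, and fix distinct $\tau_1,\dots,\tau_f\in\mathbb G$. Using shared independent uniform $r_k\in\mathbb G$, the servers form the padded files
$$\widetilde W_k=(W_k,0)+r_k(\tau_k^2,\tau_k,1)\in\mathbb G^3.$$

The query alphabet consists of the even subsets of $[f]$ for $t<n$, and of the odd subsets for $t=n$. The user draws $Q_1,\dots,Q_{n-1}$ independently and uniformly and sets $Q_n=\{K\}\oplus\bigoplus_{t<n}Q_t$. Any $n-1$ queries are then independent and uniform, whatever $K$ is.

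On queries $q$, server $t$ inputs $\sum_{k\in q_t}\widetilde W_k$ to Lemma III.1. The user receives $\sum_{k\in S}\widetilde W_k$, where $S=\bigoplus_tq_t$ has odd size. If $S=\{k\}$, the last coordinate gives $r_k$ and hence $W_k$, and no other file appears. If $|S|\ge3$, the sum is uniform for every $W$, because any three vectors $(\tau_k^2,\tau_k,1)$ are independent.

Thus $\alpha=\beta=0$, and the rate is $4/(3n)$. If the servers instead send their inputs classically, masked by a uniform tuple with sum zero, the same argument gives the rate $2/(3n)$.

### B. Construction of Protocol for Theorem II.1

We now replace the padding by nonzero tests. Let
$$\Lambda=(\mathbb F_4\setminus\{0\})^f,\qquad N=|\Lambda|=3^f,\qquad N_0=\tfrac29N.$$

**Lemma IV.1.** Let $S\subseteq[f]$. If $|S|=1$, then $\sum_{k\in S}\lambda_k\ne0$ for all $\lambda\in\Lambda$. Otherwise this sum vanishes for at least $N_0$ elements of $\Lambda$.

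*Proof.* Let $p_w$ be the probability that a sum of $w$ independent uniform nonzero elements vanishes. Then $p_0=1$ and $p_{w+1}=(1-p_w)/3$, so $p_w=\frac14(1+3(-\frac13)^w)$. Hence $p_1=0$, and $p_w\ge p_3=2/9$ for $w\ne1$. ∎

Take a multiple $\ell$ of $4$ with $2^{s\ell}\ge N$, and put $\mathbb G=\mathbb F_{2^{s\ell}}$. The files lie in $\mathbb G^{N_0}$, so $L=N_0s\ell$. Fix an $N_0\times N$ Vandermonde matrix $V$ over $\mathbb G$, with columns indexed by $\Lambda$.

*1) Preparation:* For each $\lambda\in\Lambda$, the parties share $\ell$ copies of (5). The servers also share the states for Lemma III.1. From now on, $\mathcal B$ denotes the user's parts of all these copies. In the unassisted version, server $n$ holds $\mathcal B$ and appends it, untouched, to its answer.

*2) Upload Step:* The queries are those of [6]. The subsets $Q_1,\dots,Q_{n-1}\subseteq[f]$ are independent and uniform, and $Q_n=\{K\}\oplus\bigoplus_{t<n}Q_t$.

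*3) Download Step:* On query $q_t$, server $t$ runs Protocol III.1 on each copy belonging to $\lambda$, with input
$$x_t(\lambda)=\sum_{k\in q_t}\lambda_k.$$
It concatenates the $\ell$ key shares into $u_t(\lambda)\in\mathbb G$ and forms $\mathbf u_t=(u_t(\lambda))_\lambda\in\mathbb G^N$. Let $\mathbf v_t\in\mathbb F_2^{2N\ell}$ list its remaining outcomes. The server inputs
$$\Big(\sum_{k\in q_t}W_k+V\mathbf u_t,\ \ \mathbf v_t\Big)$$
to Lemma III.1.

*4) Retrieval Step:* With $S=\bigoplus_tq_t$ and $\mathbf u=\sum_t\mathbf u_t$, the user holds $\mathcal B$ and
$$h=\sum_{k\in S}W_k+V\mathbf u,\qquad \mathbf v=\sum_t\mathbf v_t. \tag{7}$$
He recovers $\mathbf u$ from $(\mathbf v,\mathcal B)$ by Lemma III.2 and outputs $h-V\mathbf u$.

### C. Analysis of Protocol

*1) Correctness:* For an honest user, $S=\{K\}$. The inputs of each test then sum to $\lambda_K$, which is nonzero and known to the user. He recovers every key with certainty, and $h-V\mathbf u=W_K$.

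*2) Secrecy:* Any $n-1$ queries are independent and uniform for every $K$, which gives user secrecy.

For server secrecy, fix any $q\in\mathcal Q$. The joint state of $(\mathbf u,\mathbf v,\mathcal B)$ does not depend on $W$, and it is a product over the tests.

If $S=\{k\}$, then (7) involves only $W_k$, and we set $\kappa(q)=k$.

If $|S|\ne1$, Lemma IV.1 gives a set $\Lambda_0\subseteq\Lambda$ of size $N_0$ whose tests have input sum zero. By Lemma III.2, the vector $(u(\lambda))_{\lambda\in\Lambda_0}$ is uniform on $\mathbb G^{N_0}$. It is also jointly independent of $\mathbf v$, $\mathcal B$, and all other keys. The columns of $V$ indexed by $\Lambda_0$ form an invertible matrix. Therefore, for every $W$, the value $h$ is uniform and independent of $(\mathbf v,\mathcal B)$. The user's state does not depend on $W$, and $\kappa(q)$ may be chosen arbitrarily.

Hence $\beta=0$.

*3) Costs and Rate:* The upload is $nf$ bits. Each server inputs $L+2N\ell=L(1+9/s)$ bits to Lemma III.1 and sends half as many qubits. This gives the assisted rate. In the unassisted version, we add
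$$\log\dim\mathcal B=N\ell(s+2^s\log3)=\frac{9L}{2s}(s+2^s\log3)$$
to the total download, which gives (2). Theorem II.1 is proved.

**Remark IV.1.** The guarantee also covers a user who chooses queries after measuring $\mathcal B$ or earlier answers. Such measurements commute with the operations of the servers not yet queried. The branch in which $q$ is sent is therefore a fixed operation applied to $\rho^{W,q}$, and it depends only on $W_{\kappa(q)}$.

## V. Protocol with Vanishing Error and Leakage

In this section, we prove Theorem II.2. Rotation tests will produce noise that is approximately quadratic in the sum of the queries. Honest queries produce little enough noise to be decoded, while harmful queries produce more than three times as much.

### A. Amount of Noise

Let $M\ge8f$ be a multiple of $2f$. For $x\in\mathbb Z_M^f$, define
$$E(x)=\sum_{k<l}\sin^2\frac{\pi(x_k-x_l)}M.$$
Put
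$$E_0=(f-1)\sin^2\frac\pi M,\qquad \eta=\frac{\sin^2(4\pi f/M)}{(4f)^2},\qquad E_1=(3f-1)\eta.$$
Then $E(e_k)=E_0$ for all $k$, we have $E_1<1$, and
$$\lim_{M\to\infty}\frac{E_0}{E_1}=\frac{f-1}{3f-1}. \tag{8}$$

**Lemma V.1.** If $\sum_kx_k=1$ in $\mathbb Z_M$ and $x\bmod2$ is not a unit vector, then $E(x)\ge E_1$.

*Proof.* Since $(\sin z)/z$ decreases on $(0,\pi/2]$,
$$\sin^2(\pi d/M)\ge\eta d^2\qquad\text{for }|d|\le4f. \tag{9}$$
Let $y_k$ be an integer of least absolute value congruent to $x_k-x_1$ modulo $M$. If some $|y_k|>2f$, one term of $E(x)$ is already at least $\sin^2(2\pi f/M)\ge4f^2\eta\ge E_1$.

Otherwise, $x\equiv c\mathbf 1+y\pmod M$ for an integer $c$, and $|y_k-y_l|\le4f$ for all $k,l$. As $f\mid M$, summing the coordinates gives $\sum_ky_k\equiv1\pmod f$. After moving an integer multiple of $\mathbf 1$ from $y$ to $c\mathbf 1$, we may assume $\sum_ky_k=1$. This does not change the differences $y_k-y_l$.

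Now $fc\equiv0\pmod M$, so $c$ is a multiple of the even number $M/f$. Hence $x\equiv y\pmod2$, and $y$ is not a unit vector. The integer $\sum_ky_k^2$ is odd, and it equals $1$ only for a unit vector, so it is at least $3$. By (9),
$$E(x)\ge\eta\sum_{k<l}(y_k-y_l)^2=\eta\Big(f\sum_ky_k^2-1\Big)\ge E_1.\qquad∎$$

### B. Construction of Protocol

Fix $M$ with $E_0<E_1$, and fix $\delta>0$ with $E_0+\delta<E_1-\delta$. For large $\ell$, set
$$N=\ell\binom f2,\qquad N_0=\lceil\ell(E_0+\delta)\rceil,\qquad N_1=\lfloor\ell(E_1-\delta)\rfloor,\qquad s=4N,$$
so that $N_0<N_1\le N$. Let $\mathbb G=\mathbb F_{2^s}$, and let the files lie in $\mathbb G^{N_1-N_0}$. Split an $N_1\times N$ Vandermonde matrix $V$ over $\mathbb G$ into its first $N_0$ rows $V_0$ and its remaining rows $V_1$.

*1) Upload Step:* The alphabet $\mathcal Q_t$ consists of the vectors in $\mathbb Z_M^f$ with coordinate sum $0$ for $t<n$, and with coordinate sum $1$ for $t=n$. The user draws $Q_1,\dots,Q_{n-1}$ independently and uniformly, and sets $Q_n=e_K-\sum_{t<n}Q_t$.

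*2) Download Step:* For each pair $k<l$, the servers run Protocol III.2 on $\ell$ copies of its state. Server $t$ uses the angle $\pi(q_{t,k}-q_{t,l})/M$, with any integer representatives, and collects its outcomes in $\mathbf u_t\in\mathbb G^N$. It inputs
$$\Big(V_0\mathbf u_t,\ \ V_1\mathbf u_t+\sum_k(q_{t,k}\bmod2)W_k\Big)$$
to Lemma III.1.

*3) Retrieval Step:* With $x=\sum_tq_t$ and $\mathbf u=\sum_t\mathbf u_t$, the user receives
$$\Big(V_0\mathbf u,\ \ V_1\mathbf u+\sum_k(x_k\bmod2)W_k\Big). \tag{10}$$
He finds a vector $\mathbf u'$ of Hamming weight less than $N_0$ with $V_0\mathbf u'=V_0\mathbf u$, and subtracts $V_1\mathbf u'$ from the second component.

### C. Analysis of Protocol

By Lemma III.3, the law of $\mathbf u$ can be generated as follows, independently of $W$. Choose a set $A\subseteq[N]$ by including each test independently with probability $\sin^2\theta$, where $\theta$ is the sum of its angles. Then choose $\mathbf u$ uniformly among the vectors supported in $A$.

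The mean of $|A|$ is $\ell E(x)$. By Hoeffding's inequality, a deviation of at least $\delta\ell$ in a given direction has probability at most
$$\varepsilon_\ell=\exp\Big(-2\delta^2\ell\Big/\binom f2\Big).$$

*1) Correctness:* For $x=e_K$, we have $|A|<N_0$ except with probability $\varepsilon_\ell$. Fix such an $A$, and consider candidates $\mathbf u'$ supported in a set $A'$ of size $N_0-1$.

If $A\subseteq A'$, then $V_0\mathbf u'=V_0\mathbf u$ forces $\mathbf u'=\mathbf u$. If there is $i\in A\setminus A'$, then column $i$ of $V_0$ lies outside the span of the columns in $A'$. Since the $i$-th entry of $\mathbf u$ is uniform given the others, $V_0\mathbf u$ lies in that span with probability at most $1/|\mathbb G|$. A union bound over $A'$ gives $\alpha\le\varepsilon_\ell+2^{N-s}\to0$.

*2) Secrecy:* Any $n-1$ queries are independent and uniform on their alphabets for every $K$. For server secrecy, fix any $q\in\mathcal Q$, and note that $\sum_kx_k=1$.

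If $x\equiv e_k\pmod2$, then (10) involves only $W_k$, and we set $\kappa(q)=k$. Otherwise, Lemma V.1 shows that $|A|\ge N_1$ except with probability $\varepsilon_\ell$. Given such an $A$, the vector $V\mathbf u$ is uniform on $\mathbb G^{N_1}$. As $A$ is independent of $W$,
$$I(W;\mathcal A)\le I(W;\mathcal A\mid A)\le\varepsilon_\ell N_1s.$$
Since $N_1s=O(\ell^2)$, we obtain $\beta\to0$.

*3) Costs and Rate:* The upload does not depend on $\ell$. Each server sends $N_1s/2$ qubits, so
$$R=\frac2n\Big(1-\frac{N_0}{N_1}\Big)\longrightarrow\frac2n\Big(1-\frac{E_0+\delta}{E_1-\delta}\Big).$$
Letting $\delta\to0$ and then $M\to\infty$, and using (8), we approach $\frac2n\cdot\frac{2f}{3f-1}$. Theorem II.2 is proved.

## VI. Converse

We prove the upper bounds for assisted protocols, which include unassisted ones. Call $q$ *$k$-honest* if $\Pr[Q=q\mid K=k]>0$. Let $\mathcal A_t'$ be the system $\mathcal A$ with $\mathcal A_t$ removed. The following lemma is a version of [6, Lemma V.1] for fixed queries.

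**Lemma VI.1.** If $q$ is $k$-honest, then $I(W_k;\mathcal A_t')_{\rho^{W,q}}\le\beta$ for every $t$.

*Proof.* Take $i\ne k$. By user secrecy, some $i$-honest tuple $\tilde q$ agrees with $q$ outside position $t$. The two tuples give the same state on $\mathcal A_t'$ for every $W$. Under $\tilde q$, the independence of the files gives
$$I(W_k;\mathcal A_t')\le I(W_i^c;\mathcal A\,W_i)=I(W_i^c;\mathcal A\mid W_i)\le\beta.\qquad∎$$

### A. General Protocols

Choose $k$ and a $k$-honest $q$ with error probability at most $\alpha$. Fano's inequality, the Holevo bound, and Lemma VI.1 give
$$(1-\alpha)L-1\le I(W_k;\mathcal A_t')+I(W_k;\mathcal A_t\mid\mathcal A_t')\le\beta+2\log d_t.$$
Summing over $t$ yields $C\le C^{\rm A}\le2/n$. This is the known bound of [6], [7]. Its proof uses only honest queries, so assistance does not raise the honest-user capacity either.

### B. Classical Protocols

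Fix two servers $a\ne b$, and put $\Delta=1+f\alpha L$. We prove in three steps that
$$3L\le\log(d_ad_b)+3\Delta+2\beta. \tag{11}$$

**Step 1.** Draw $q$ from the law of $Q$ given $K=1$. Draw $q'$ from the law given $K=2$, conditioned to agree with $q$ outside $a$. Draw $q''$ from the law given $K=3$, conditioned to agree with $q$ outside $b$. By user secrecy, each tuple has its honest marginal law. We can therefore fix such a triple whose three error probabilities sum to at most $f\alpha$.

Include all private randomness in $\rho_{\rm prev}$. Then answers to different queries are random variables on one probability space. Let $X,X'$ be the answers of server $a$ to $q_a,q_a'$, and let $Y,Y'$ be those of server $b$ to $q_b,q_b''$. Let $Z$ consist of $\mathcal B$ and the other answers. By Fano's inequality,
$$H(W_1|XYZ),\quad H(W_2|X'YZ),\quad H(W_3|XY'Z)\ \le\ \Delta. \tag{12}$$

**Step 2.** A dishonest user can send $q_a'$ and $q_b''$ together, leaving the other queries unchanged. He then obtains $U=(X',Y',Z)$. Let $k$ be the value of $\kappa$ on this tuple, and let $F=\{1,2,3\}\setminus\{k\}$. By (12) and (1),
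$$|F|(L-\Delta)\le I(W_F;XYU\mid W_k)\le\beta+H(XY\mid UW_k). \tag{13}$$
If $k\notin\{1,2,3\}$, this implies (11).

**Step 3.** Otherwise $|F|=2$, and it suffices to show
$$H(XY\mid UW_k)\le\log(d_ad_b)-(L-\Delta-\beta). \tag{14}$$

For $k=1$, (12) and Lemma VI.1 give $I(W_1;XY|Z)\ge L-\Delta-\beta$. Then (14) follows from
$$H(XY|UW_1)\le H(XY|Z)-I(W_1;XY|Z).$$

For $k=2$, (12) and Lemma VI.1 applied to $q'$ give $I(W_2;Y|X'Z)\ge L-\Delta-\beta$. Then (14) follows from
$$H(XY|UW_2)\le H(X)+H(Y|X'Z)-I(W_2;Y|X'Z).$$
The case $k=3$ is symmetric. This proves (11).

Averaging (11) over all pairs of servers gives
$$\sum_t\log d_t\ge\frac n2(3L-3\Delta-2\beta),$$
and hence $C^{\rm A}_{\rm cl}\le2/(3n)$.

The argument needs a joint distribution of $X,X',Y,Y'$. No such distribution is available when different queries select incompatible measurements, as in Sections IV-B and V.

### C. Stabilizer Protocols

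We simulate a stabilizer protocol by an assisted classical protocol with the same $\alpha$ and $\beta$ and twice the download.

Let $P_t$ be the $\mathbb F_p$-space of Weyl labels of server $t$, and let $P_0$ be that of $\mathcal B$. Equip $P=\bigoplus_{t=0}^nP_t$ with its symplectic form $\langle\cdot,\cdot\rangle$, and let $\Gamma\subseteq P$ be the label space of the stabilizer of $\rho_{\rm prev}$.

Let $P_t(q_t)\subseteq P_t$ consist of the labels that the Clifford unitary of server $t$ maps to operators supported on $\mathcal A_t$. This space has $d_t^2$ elements. Define
$$P(q)=P_0\oplus\bigoplus_{t\ge1}P_t(q_t),\qquad \Gamma(q)=\Gamma\cap P(q).$$

Suppose the servers apply Weyl operators with labels $w=(0,w_1,\dots,w_n)$. The state $\rho_{\rm prev}$ is proportional to the sum of its stabilizer elements. After the Clifford unitaries and the partial trace, only the elements labelled by $\Gamma(q)$ survive. So the user's state is completely mixed on a joint eigenspace of these operators. For fixed $q$, the eigenspace is determined by the functional
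$$\sigma=\langle\cdot,w\rangle|_{\Gamma(q)},$$
and different functionals give orthogonal eigenspaces. The user's system is thus equivalent to the classical variable $\sigma$.

In the simulation, the servers share a uniform $\xi\in\Gamma^\perp$, and the user holds $\xi_0$. Server $t$ sends the restriction of $\langle\cdot,w_t+\xi_t\rangle$ to $P_t(q_t)$, which takes $d_t^2$ possible values. Altogether the user learns $\langle\cdot,w+\xi\rangle|_{P(q)}$.

Every functional on $P(q)$ that vanishes on $\Gamma(q)$ extends to a functional on $P$ that vanishes on $\Gamma$. Hence the user's view is a uniformly random extension of $\sigma$ to $P(q)$. For every $q$, the classical and quantum views can therefore be converted into each other without knowledge of $W$. This preserves $\alpha$ and $\beta$, so
$$C^{\rm A}_{\rm stab}\le2C^{\rm A}_{\rm cl}\le\frac4{3n}.$$
The proof of Theorem II.3 is complete.

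## VII. Conclusion

We have studied one-round QSPIR with $n-1$ colluding servers, $f\ge3$ files, and a user who may send arbitrary queries. Stabilizer protocols are optimal for an honest user, but here they are strictly suboptimal for every $n$ and $f$. General protocols approach the honest-user capacity $2/n$ as $n$ grows, which is three times the classical capacity. With prior entanglement at the user, the capacity is exactly $2/n$ for every $n$.

We have not determined the unassisted capacity for fixed $n$, and we have no upper bound below $2/n$ for it. The gap of order $1/\log n$ in (4) arises because the system $\mathcal B$ in the nonzero test has a number of qubits exponential in the key length. A test with a smaller $\mathcal B$ would narrow this gap. The case of fewer colluding servers is also not treated here.
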